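\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\Qo}{\overline Q}
\newcommand{\Vo}{\overline V}
\newcommand{\Vs}{V^\star}
\newcommand{\Qs}{Q^\star}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\sT}{\mathsf T}
\newcommand{\price}{\mathscr P}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Opt}{\mathrm{Opt}}
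\newcommand{\stopucb}{\texttt{StopUCB}}
\newcommand{\audit}{\texttt{Audit}}
\newcommand{\master}{\texttt{AuditedPreds}}

\title{Must $Q$-Value Advice Be Accurate on the Optimal Actions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich and Moitra showed that predictions of the optimal $Q$-function can lower the regret of tabular reinforcement learning. Their bounds charge for every optimal action whose value is overestimated, so a small error at every state removes most of the benefit. We prove bounds that count only \emph{decoys}: actions, other than the optimal one, whose predictions compete with the optimal value. If optimal actions are not underestimated and there are at most $m$ decoys, the minimax regret over $K$ episodes of length $H$ is $\widetilde\Theta(\min\{HK,Hm\sqrt K\})$. The algorithm runs in polynomial time, and the numbers of states and actions enter its regret only through a logarithm. The rate is linear in $m$, whereas for bandits it is $\sqrt{mK}$. For arbitrary predictions and any budget $B$, we obtain regret $\tO(B+H^2(1+m^\star)^2K/B)$, where the unknown $m^\star$ counts the decoys after the predictions are shifted upward. This tradeoff is also tight. As a consequence, the uniform consistency bound of Golowich and Moitra can be kept while their robustness bound is improved by polynomial factors.
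\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent often starts with an estimate of the optimal $Q$-function, computed in a simulator or on a related task. Such an estimate tends to be slightly wrong almost everywhere and badly wrong in a few unknown places. It may still recommend the right action at nearly every state. One would like the cost of learning to depend on the few recommendations that are in doubt, however large the environment is.

Golowich and Moitra \cite{GM} studied this problem in the framework of algorithms with predictions. Their guarantees tolerate a few large errors, but they need very precise values for nearly all optimal actions. In this paper we remove that requirement and determine the cost of removing it.

\subsection{Model overview}

The learner interacts for $K$ episodes with an unknown Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Beforehand it receives a table $\tQ$ that predicts the optimal $Q$-function $\Qs$. We write $s$ for a state together with its step. In this introduction, each $s$ has a unique optimal action $\pi^\star(s)$.

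Following \cite{GM}, $\tQ$ is a \emph{distillation} if $\tQ(s,\pi^\star(s))\ge \Vs(s)$ for all $s$. Its \emph{fooling set} is
\begin{equation}\label{eq:fool}
\cF=\{(s,a):a\ne\pi^\star(s),\ \tQ(s,a)\ge \Vs(s)\}\ \cup\ \{(s,\pi^\star(s)):\tQ(s,\pi^\star(s))>\Vs(s)\}.
\end{equation}
For a distillation, \cite[Theorem 1.1]{GM} gives regret $\tO(H^3\sqrt{|\cF|K})$. The uniform form of their main theorem \cite[Theorem 1.2]{GM} takes a parameter $\lambda\in(SAH^3/K,1)$ and gives
\begin{equation}\label{eq:GM}
\tO\Big(\sqrt{\lambda H^{11}SAK}+H^3\sqrt{|\cF|K}\Big)\ \text{ for distillations},\qquad
\tO\Big(\sqrt{H^{11}SAK/\lambda}\Big)\ \text{ for all }\tQ .
\end{equation}
These two bounds are called \emph{consistency} and \emph{robustness}.

The second set in \eqref{eq:fool} can have $SH$ elements even when the first is empty. Treating errors of size $\epsilon$ as negligible costs a term linear in $\epsilon K$. For bandits, \cite[Proposition 1.3]{GM} needs only the first set. We therefore ask: \emph{does the first set control the regret in MDPs too? And when the predictions are not a distillation, must the learner pay for the whole state space?}

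\subsection{Overview of results}

Up to tie-breaking, the \emph{decoys} are the members of the first set in \eqref{eq:fool}.

\begin{theorem}[Informal version of Theorems \ref{thm:trusted} and \ref{thm:lower}]
Suppose the learner is told that $\tQ$ is a distillation with at most $m$ decoys. A polynomial-time algorithm has regret $O(Hm\sqrt K\log(SAHK))$. If every decoy has gap at least $\Delta$, its regret is also $\tO(H^2m^2/\Delta)$. Both rates are optimal up to logarithmic factors.
\end{theorem}

With a constant number of decoys and all optimal actions overestimated, this replaces $\tO(H^{7/2}\sqrt{SK})$ by $\tO(H\sqrt K)$. The gap-based bound $\sum_{(s,a)\in\cF}H^4/\Delta(s,a)$ of \cite{GM} is infinite as soon as one optimal action is overestimated.

Since overestimating an optimal action is now free, predictions that are not a distillation can be repaired by adding a constant. Let $m^\star$ be the least number of decoys of a distillation $\tQ+\theta$, with $\theta$ in a dyadic grid.

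\begin{theorem}[Informal version of Theorems \ref{thm:untrusted} and \ref{thm:lower} and Corollary \ref{cor:GM}]
For arbitrary predictions, and without knowledge of $m^\star$:
\begin{enumerate}
\item For each $B\ge1$, some algorithm has regret $\tO(B+H^2(1+m^\star)^2K/B)$. Its regret is $\tO(B)$ on distillations without decoys. This tradeoff is optimal.
\item For each $\lambda$, some algorithm satisfies the consistency bound in \eqref{eq:GM} and always has regret
\[
\tO\Big(\sqrt{H^5SAK}\,\Big(1+\frac1{\sqrt\lambda}\min\Big\{1,\frac{(1+m^\star)^2}{H^3SA}\Big\}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

The second item implies both bounds in \eqref{eq:GM}. It removes the penalty $1/\sqrt\lambda$ entirely when $(1+m^\star)^2\le\sqrt\lambda H^3SA$.

As an example, let $\sigma\in[1/K,H]$ and suppose $|\tQ-\Qs|\le\sigma$ everywhere, except for arbitrary overestimates at $m$ unknown pairs. Suppose also that at most $m$ suboptimal pairs have gap at most $3\sigma$. A shift $\theta\in[\sigma,2\sigma]$ shows that $m^\star\le2m$. The first item with $B=H\sqrt K$ then gives regret $\tO(H(1+m)^2\sqrt K)$, with no knowledge of $m$ or $\sigma$. On this class, the bounds of \cite{GM} are linear in $\sigma K$ or polynomial in $S$.

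\subsection{Warm up: two decisions in a row}

In a bandit, the learner can play the arm that maximizes the smaller of its prediction and an upper confidence bound. It then plays only the optimal arm and the $m$ decoys, and has regret $\tO(\sqrt{mK})$.

Now let each of $m$ first actions lead to a uniformly random state among $m$ states of its own, where a second action is chosen. The average return of a first action, followed by the recommended second action, is easy to estimate. It can understate the optimal value, because some of the second recommendations may be decoys. Ruling this out to accuracy $\Delta$ turns out to need about $m/\Delta^2$ visits. The decoys could lie behind any first action, so the total regret is about $m^2/\Delta$. Balancing this against $\Delta K$ gives $m\sqrt K$. Our upper bound shows that more states and more layers of decisions create no further difficulty.

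\subsection{Related work}

\paragraph{RL with value predictions}
The closest work is \cite{GM}, from which we take the model, the notion of distillation, and the idea of capping confidence bounds by predictions. Gupta et al.\ \cite{Gupta} use approximate values to prune the state space, and choose an inflation factor by model selection. Their regret is polynomial in the number of states that survive pruning. Reboul and Halconruy \cite{RH} bound regret by the number of pairs whose upper estimate is at least $\Vs$, which includes a pair at every state. The gap-based bound of Li, Zhang and Bareinboim \cite{LZB} sums over the whole state space. Li et al.\ \cite{LLRW} study consistency and robustness of $Q$-value advice along a single trajectory.

\paragraph{Exploration in tabular MDPs}
Xu, Ma and Du \cite{XMD} use multi-step returns to pass through states whose optimal action has been identified. We must pass through states that may have been seen only once. Exponential utility was used as a source of optimism by O'Donoghue \cite{OD}, and exponentiated Bellman equations appear in \cite{Fei}. Charging regret from the first suboptimal action of an episode follows \cite{DMMZ}.

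\paragraph{Model selection and lower bounds}
Our auditing procedure is a variant of randomized regret balancing and elimination \cite{PDGB,PDG}. Tradeoffs of the form $B$ versus $K/B$ were characterized for bandits by Lattimore \cite{Lat}. Our lower bound uses moment matching \cite{LNS}, in the way it is used for testing nonnegativity of a signal \cite{JN,BCG}.

\section{Preliminaries}

A state $s$ includes its step $h(s)\in[H]$, so there are $SH$ states. Put $H_s=H-h(s)+1$. After step $H$ comes a terminal state, at which all value functions vanish. A pair $z=(s,a)$ has step $h(z)=h(s)$, an unknown deterministic reward $r(z)\in[0,1]$, and an unknown distribution $P(\cdot\mid z)$ over states of the next step. We put $H_z=H_s$ and
\[
Pf(z)=\E_{s'\sim P(\cdot|z)}f(s'),\qquad P^\eta f(z)=\frac1{2\eta}\log\E_{s'\sim P(\cdot|z)}e^{2\eta f(s')}\ \ge\ Pf(z).
\]
The functions $V^\pi,\Vs,\Qs$ have their usual meanings, and $\Delta(s,a)=\Vs(s)-\Qs(s,a)$ is the gap.

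In episode $k$, an adversary who sees the past chooses the initial state $s_1^k$. The learner then draws a policy $\pi^k$ and follows it. The regret is $\E\sum_{k\le K}(\Vs-V^{\pi^k})(s_1^k)$. For an algorithm $\Alg$, let $\Reg(\Alg)$ be the supremum of its regret over adversaries, for the given MDP and predictions.

Predictions are real numbers. We assume $A,K\ge2$ and set $\iota=2\log(4SAH^2K^2)$. The notation $\tO$ hides powers of $\iota$.

\paragraph{A worst-case regret bound}
We use one result from the RL literature. By \cite[Theorem 1]{Jin}, $Q$-learning with Hoeffding bonuses and logarithmic factor $\iota'=\log(SAHn/p)$ satisfies $\sum_{k\le n}(\Vs-V^{\pi^k})(s_1^k)=O(\sqrt{H^5SAn\iota'})$ with probability $1-p$, for adversarial initial states. Fix $\iota'=\iota$ and take a union bound over $n$. With probability $1-1/(HK)$, the sum is at most $\sqrt{C_0H^5SA\iota^2n}$ for all $n\le K$, where $C_0\ge1$ is an absolute constant.

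\section{Learning in MDPs with decoys: main results}

\subsection{Properties of the predictions}

At each state, \emph{rank} the actions by decreasing prediction, breaking ties by a fixed order.

\begin{definition}[Approximate distillation, {\cite[Definition 3.1]{GM}}]
For $\epsilon\ge0$, the table $\tQ$ is an \emph{$\epsilon$-approximate distillation} if each state $s$ has an action $a$ with $\min\{\tQ(s,a),\Qs(s,a)\}\ge \Vs(s)-\epsilon$. We call the highest-ranked such action the \emph{witness} $\pi(s)$.
\end{definition}

\begin{definition}[Decoys]
A pair $(s,a)$ with $a\ne\pi(s)$ is an \emph{$\epsilon$-decoy} if $a$ is ranked above $\pi(s)$ or $\tQ(s,a)>\Vs(s)+\epsilon$. Let $m_\epsilon(\tQ)$ be the number of $\epsilon$-decoys. Set $m_\epsilon(\tQ)=\infty$ if $\tQ$ is not an $\epsilon$-approximate distillation.
\end{definition}

Optimal actions need not be unique. The witness is never a decoy, however large its prediction.

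For an $\epsilon$-approximate distillation and $\epsilon'=4\epsilon(H+1)$, every $\epsilon'$-decoy lies in the fooling set used in \cite[Theorem 3.1]{GM}. Indeed, that set contains the pairs with $\tQ>\Vs+\epsilon'$, and the pairs with $\tQ\ge \Vs-\epsilon'/2$ and gap at least $\epsilon'$. An action ranked above the $\epsilon'$-witness is ranked above the $\epsilon$-witness. It therefore has $\tQ\ge \Vs-\epsilon$, and hence gap more than $\epsilon'$.

\subsection{Main theorems}

\paragraph{Trusted predictions}

\begin{theorem}\label{thm:trusted}
Run \stopucb{} (Algorithm \ref{alg:stop}) with inputs $\tQ$, $\epsilon\ge0$ and an integer $m\ge\max\{1,m_\epsilon(\tQ)\}$. With probability at least $1-1/(HK)$, for all $n\le K$,
\[
\sum_{k\le n}(\Vs-V^{\pi^k})(s_1^k)\le4\epsilon Hn+214\,Hm\iota\sqrt n .
\]
If $\epsilon=0$ and every suboptimal decoy has gap at least $\Delta\in(0,H]$, then on the same event the sum is at most $852\,H^2m^2\iota^2/\Delta$.
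\end{theorem}

\paragraph{Arbitrary predictions}
Let $\Theta=\{0\}\cup\{2^{-j}H:0\le j\le\lceil\log_2(HK)\rceil\}$ and $m^\star=\min_{\theta\in\Theta}m_0(\tQ+\theta)$. Define the \emph{price} of the predictions at budget $B$ by
\[
\price(B)=\min\Big\{\frac{H^5SAK}{B},\ \min_{\epsilon,\theta\in\Theta}\Big(\epsilon HK+\frac{H^2(1+m_\epsilon(\tQ+\theta))^2K}{B}\Big)\Big\}.
\]
In particular $\price(B)\le H^2(1+m^\star)^2K/B$. The learner does not know $\price$.

\begin{theorem}\label{thm:untrusted}
Run \master{} (Algorithm \ref{alg:master}) with arbitrary predictions, parameters $1\le B\le R$, and any algorithm $\Alg$. Its regret is at most both of
\[
\tO\big(R+\price(B)\big)\qquad\text{and}\qquad \tO\Big(B+\Big(1+\frac{\price(R)}R\Big)\Reg(\Alg)\Big).
\]
\end{theorem}

Take $R=B$ and let $\Alg$ always play the top-ranked action, which is optimal when $m_0(\tQ)=0$. The regret is then $\tO(B)$ when $m_0(\tQ)=0$, and is always $\tO(B+H^2(1+m^\star)^2K/B)$. A larger $R$ preserves every guarantee of $\Alg$, up to logarithmic factors and an additive $\tO(B)$.

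\begin{corollary}\label{cor:GM}
Let $\lambda\in[1/K,1]$, $R=\sqrt{H^5SAK}$ and $B=\sqrt\lambda R$. The regret of \master{} is at most both of
\[
\tO\Big(\sqrt{\lambda H^5SAK}+\Reg(\Alg)\Big)\quad\text{and}\quad
\tO\Big(\sqrt{H^5SAK}\,\Big(1+\frac1{\sqrt\lambda}\min\Big\{1,\frac{(1+m^\star)^2}{H^3SA}\Big\}\Big)\Big).
\]
\end{corollary}

With $\Alg$ the algorithm of \cite{GM}, this strengthens \eqref{eq:GM}. It keeps their $\sqrt{|\cF|K}$ dependence, which is better than $m\sqrt K$ when $|\cF|\ll m^2$. Their gap-based bounds are kept only up to the additive term $\tO(B)$.

\paragraph{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $m$ exceed an absolute constant, $H\ge3$, and $1\le B\le B'$. The following hold for every algorithm, even with a fixed initial state. Here $\tOm$ hides powers of $\log m$.
\begin{enumerate}
\item Let $S=m^2$ and $A=m$. Some instance with $m_0(\tQ)\le m$ forces regret $\tOm(\min\{HK,Hm\sqrt K\})$. For $0<\Delta\le H/(\log_2m)^4$, some such instance with all decoy gaps at least $\Delta$ forces regret $\tOm(\min\{\Delta K,H^2m^2/\Delta\})$.
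\item Let $S=m^2$ and $A=m$. If the regret is at most $B$ whenever $m_0(\tQ)=0$, and at most $B'$ whenever $m^\star\le m$, then $B'=\tOm(\min\{HK,H^2m^2K/B\})$.
\item Let $S=m+1$ and $A=2$. If the regret is at most $B$ whenever $m_0(\tQ)\le1$, and at most $B'$ for all distillations, then $B'=\tOm(\min\{HK,H^2SK/B\})$.
\end{enumerate}
\end{theorem}

The first two items match Theorems \ref{thm:trusted} and \ref{thm:untrusted}. The third explains the role of $R$. For fixed $H$ and large $K$, an algorithm with regret $\tO(\sqrt{SK})$ on all distillations has regret $\tOm(\sqrt{SK})$ on some instance with one decoy. So no single algorithm has both the consistency bound of \cite{GM} for every $\cF$ and a decoy bound free of $S$.

\section{Algorithm overview}

\subsection{Confidence bounds from optimal stopping}

Given $\tQ$ and $\epsilon$, let $U(s,a)$ be $\tQ(s,a)-3\epsilon H_s$ clipped to $[0,H_s]$. Let $g(s)$ be the top-ranked action, and let $u(s)$ be the value of $U$ at the second-ranked action. We abbreviate $r(s)=r(s,g(s))$ and $P(\cdot\mid s)=P(\cdot\mid s,g(s))$.

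A state is \emph{open} once an action other than $g(s)$ has been played there. Let $\cO^k$ be the set of open states before episode $k$. At a state that is not open, either $g(s)$ is the right action or $u(s)$ is an optimistic value. This suggests an optimal stopping problem: continue with $g$, or stop and collect $u(s)$. We solve it on the data, with a penalty for stopping.

Fix a pair $z$ that has been visited $n\ge1$ times. Its \emph{nodes} are $z$ itself and the states of later steps. Each visit gives a \emph{continuation}: the node $z$, followed by the later states of that episode, cut at the first one that is terminal or in $\cO^k$. Let $n(y)$ count the continuations containing $y$, and let $n(y,s)$ count those that move from $y$ to $s$. A node is \emph{seen} if $n(y)>0$. If $y$ is $z$, or a seen state that is neither open nor terminal, define
\[
\sT F(y)=e^{\eta r(y)}\sum_s\frac{n(y,s)}{n(y)}F(s).
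\]
The parameter $\eta$ ranges over $\cG=\{2^{-j}/H:1\le j\le\lceil\log_2K\rceil+1\}$. Note that $\eta H\le1/2$ and $|\cG|\le K$.

\begin{algo}[\stopucb$(\tQ,\epsilon,m)$]\label{alg:stop}
Before episode $k$, do the following for $h=H,\dots,1$.
\begin{enumerate}
\item For each unvisited pair $z$ of step $h$, set $\Qo^k(z)=\infty$.
\item For each pair $z$ of step $h$ with $n\ge1$ visits, and each $\eta\in\cG$, compute backward over the seen states
\[
\Phi(s)=\begin{cases}1&s\text{ terminal},\\ e^{\eta\Vo^k(s)}&s\in\cO^k,\\ \max\{e^{\eta u(s)}-4\iota/n(s),\ \sT\Phi(s)\}&\text{otherwise}.\end{cases}
\]
Set $\Qo^k_\eta(z)=\frac1\eta\log\big(\sT\Phi(z)+10m\iota/n\big)$ and $\Qo^k(z)=\min_{\eta\in\cG}\Qo_\eta^k(z)$.
\item For each state $s$ of step $h$, set $\Vo^k(s)=\max_a\min\{U(s,a),\Qo^k(s,a)\}$. Let $\pi^k(s)$ be the highest-ranked maximizer.
\end{enumerate}
Then play $\pi^k$.
\end{algo}

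The algorithm runs in polynomial time. Unlike that of \cite{GM}, it stores past trajectories.

\subsection{How to choose $m$, $\epsilon$ and $\theta$}\label{sec:masteralg}

We form a list of $L=\tO(1)$ \emph{learners}, each with a \emph{claim} $(a_i,D_i)$. For all $\epsilon,\theta\in\Theta$ and each $m\in\{1,2,4,\dots\}$ with $m\le2SAH$, the list contains \stopucb$(\tQ+\theta,\epsilon,m)$ with claim $(4\epsilon H,(214Hm\iota)^2)$. It also contains the algorithm of \cite{Jin} with claim $(0,C_0H^5SA\iota^2)$.

A learner is \emph{sound} if, against every adversary and with probability $1-1/(HK)$, its total suboptimality in its first $n$ episodes is at most $a_in+\sqrt{D_in}$ for all $n\le K$. For a budget $B$, set
\[
w_i=w_i(B)=a_iK+D_iK/B+2LB,\qquad p_i=B/w_i,\qquad w_0=H\sqrt{2K\iota}.
\]
The next procedure monitors a \emph{leader}, which is any rule that proposes a policy in each episode. The leader has index $0$.

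\begin{algo}[\audit$(B)$]\label{alg:audit}
Start a fresh copy of every learner, and declare those with $w_i<HK$ \emph{active}. In the $k$th episode:
\begin{enumerate}
\item Draw one index. Each active $i$ has probability $p_i$, and the leader has the remaining probability. Only the drawn algorithm plays and is updated.
\item Let $G_i^k$ be the sum, over the episodes so far in which $i$ was drawn, of the return divided by the probability of that draw.
\item Let $\Lambda^k=\max_i(G_i^k-2w_i)$, over the leader and the active learners. Deactivate each learner with $G_i^k+14w_i<\Lambda^k$.
\item Report the \emph{deficit} $E^k=\Lambda^k-G_0^k-2w_0$.
\end{enumerate}
\end{algo}

\begin{algo}[\master$(\tQ,B,R,\Alg)$]\label{alg:master}
Run the following for $K$ episodes in total.
\begin{enumerate}
\item Run \audit$(B)$ with leader $\Alg$ until the deficit exceeds $R$.
\item Sort the learners by increasing $w_i(R)$ and put $\tau_j=33\sum_{i=1}^jw_i(R)$. Start a new \audit$(R)$. Its leader is a separate fresh copy of learner $j$, where $j$ is the least index such that all deficits of this audit so far are at most $\tau_j$. If there is no such index, take $j=L$.
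\end{enumerate}
\end{algo}

\section{Proof overview}

The main step for Theorem \ref{thm:trusted} is to show that $\Qo^k_\eta(z)$ is optimistic, and that it exceeds the value of the true stopping problem by only $O(m\iota/(\eta n))$. For optimism, it suffices to stop at the at most $m$ states where the recommendation is in doubt. This costs at most $m$ penalties.

The other direction is harder, because the algorithm maximizes over all stopping rules and most states have very few samples. We show that at most $m$ further states have data unlucky enough to justify the penalty. The penalized problem is then dominated by an unpenalized one with at most $2m$ stopping states, where a union bound is affordable. The exponential utility pays for the variance of an episode only once, which gives the factor $H$.

For Theorem \ref{thm:untrusted}, we show that the deficit underestimates the leader's regret, by at most $\tO(B+\price(B))$. Auditing costs $\tO(B)$ plus a constant multiple of that regret.

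For Theorem \ref{thm:lower}, we build the instance of the warm up from two distributions with matching moments. Only one of them hides decoys.

\section{Proofs for the distillation bound}\label{sec:trusted}

Throughout this section, the assumptions of Theorem \ref{thm:trusted} hold, $\pi$ is the witness policy, and ``decoy'' means $\epsilon$-decoy.

\subsection{The target value function}

Define backward in the step
\[
q(z)=r(z)+Pv(z),\qquad v(s)=\min\{U(s,\pi(s)),\,q(s,\pi(s))\}\in[0,H_s].
\]
Call $s$ \emph{contested} if $\pi(s)\ne g(s)$ or $u(s)>v(s)$. Let $\cC$ be the set of contested states. It does not depend on the data.

\begin{lemma}\label{lem:target}
\begin{enumerate}
\item $v(s)\ge \Vs(s)-\epsilon-3\epsilon H_s$ for all $s$.
\item If $a\ne\pi(s)$ and $(s,a)$ is not a decoy, then $a$ is ranked below $\pi(s)$ and $U(s,a)\le v(s)$.
\item $|\cC|\le m$. On $\cC$ we have $u\ge v$. Off $\cC$ we have $u(s)\le v(s)\le r(s)+Pv(s)$.
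\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds at the terminal state. If it holds at the next step, then
\begin{equation}\label{eq:qlb}
q(s,\pi(s))\ge \Qs(s,\pi(s))-\epsilon-3\epsilon(H_s-1)\ge \Vs(s)+\epsilon-3\epsilon H_s .
\end{equation}
Also $U(s,\pi(s))\ge \Vs(s)-\epsilon-3\epsilon H_s$, so item 1 holds at $s$.

In item 2, $a$ is ranked below $\pi(s)$ by definition, so $U(s,a)\le U(s,\pi(s))$. Moreover, by \eqref{eq:qlb},
\[
U(s,a)\le\max\{0,\Vs(s)+\epsilon-3\epsilon H_s\}\le q(s,\pi(s)).
\]

For item 3, if $\pi(s)\ne g(s)$ then $(s,g(s))$ is a decoy and $u(s)\ge U(s,\pi(s))\ge v(s)$. If $\pi(s)=g(s)$ and $u(s)>v(s)$, then the second-ranked action is a decoy by item 2. So every contested state has a decoy. The statement off $\cC$ follows from the definitions.
\end{proof}

\subsection{Concentration for empirical stopping problems}

A \emph{greedy rollout} from $z$ plays $z$ and then follows $g$. Fix $z$, $n\le K$, $\eta\in\cG$ and a set $\cO$ of states. Take $n$ independent greedy rollouts, cut them at $\cO$, and define the counts and $\sT$ from them. In what follows, sets of states are restricted to the nonterminal steps after $z$.

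Consider a set of states $\cW\supseteq\cO$, a set $\cX\subseteq\{z\}\cup(\cW\setminus\cO)$, and a function $f$ on nodes with $0\le f(y)\le H_y$. The \emph{extension} $F=F_{\cW,f}$ is defined on seen states. It equals $e^{\eta f}$ on $\cW$ and at the terminal state, and satisfies $F=\sT F$ elsewhere. Put
\[
\cE(\cX,\cW,f)=\sum_{y\in\cX\text{ seen}}n(y)\big(\sT F(y)-e^{\eta f(y)}\big).
\]
A node is \emph{live} if it lies in $\cX$ or is a nonterminal state outside $\cW$.

\begin{lemma}\label{lem:dev}
Fix $(\cX,\cW,f)$ and $t>0$.
\begin{enumerate}
\item If $f\le r+Pf$ at all live nodes, then $\Pr[\cE<-2t]\le e^{-t}$.
\item If $f\ge r+P^\eta f$ at all live nodes, then $\Pr[\cE>2t]\le e^{-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
All sums are over seen nodes. Set $\omega(y)=1$ on $\cX$. For the other live states, define forward in the step
\[
\omega(s)=\frac1{n(s)}\sum_{y\text{ live}}\omega(y)e^{\eta r(y)}n(y,s).
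\]
Since $\sum_yn(y,s)=n(s)$, induction gives $0\le\omega(y)\le e^{\eta(h(y)-1)}$. The weight $\omega(y)$ is determined by the transitions out of steps before $h(y)$.

Let $d(y)=\sT F(y)-e^{\eta f(y)}$. The difference $F(s)-e^{\eta f(s)}$ equals $d(s)$ at nonterminal states outside $\cW$, and is zero at all other states. So for live $y$,
\[
n(y)d(y)=\sum_sn(y,s)\big(e^{\eta(r(y)+f(s))}-e^{\eta f(y)}\big)+e^{\eta r(y)}\sum_{s\text{ live},\,s\notin\cW}n(y,s)d(s).
\]
Multiply by $\omega(y)$ and sum over live $y$. By the definition of $\omega$, the terms $\omega(s)n(s)d(s)$ with $s\notin\cW$ cancel from the two sides. This leaves
\begin{equation}\label{eq:flow}
\cE=\sum_{y\text{ live}}\sum_sn(y,s)\,\omega(y)\big(e^{\eta(r(y)+f(s))}-e^{\eta f(y)}\big).
\end{equation}

Reveal the transitions step by step, and within a step one rollout at a time. When a transition out of a live $y$ is revealed, $\omega(y)$ is known and the successor $s$ has law $P(\cdot\mid y)$. Put $c=\omega(y)/2$ and $Y=r(y)+f(s)\le H_y$. Then $ce^{\eta Y}\le e^{\eta H}/2\le1$.

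By Lemma \ref{lem:jensen}, the conditional expectation of $\exp(-c(e^{\eta Y}-e^{\eta f(y)}))$ is at most $1$ in the first case. The same holds with the opposite sign in the second. Hence \eqref{eq:flow} gives $\E e^{-\cE/2}\le1$ and $\E e^{\cE/2}\le1$, respectively. Markov's inequality finishes the proof.
\end{proof}

We next connect rollouts to the algorithm's data. For the $i$th visit to $z$, follow the real trajectory until the first later state at which an action other than $g$ is played. From that state on, simulate $g$ with fresh randomness. If there is no $i$th visit, simulate the whole rollout.

By the Markov property, this gives $K$ independent greedy rollouts for each $z$. Every state at which an action other than $g$ was played before episode $k$ lies in $\cO^k$. So the first $n$ rollouts, cut at $\cO^k$, are exactly the algorithm's $n$ continuations.

Extend $v$ to the node $z$ by $v(z)=q(z)$.

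\begin{lemma}\label{lem:event}
With probability at least $1-1/(2HK)$, the following hold for all $z$, $n\le K$, $\eta\in\cG$ and $\cO\subseteq\cC$.
\begin{enumerate}
\item[(E1)] $\cE(\{z\},\cC,v)\ge-2m\iota$.
\item[(E2)] $\cE(\cX,\cC\cup\cX,v)\ge-2(m+|\cX|)\iota$ for every set $\cX$ of uncontested states.
\item[(E3)] $\cE(\{z\},\cW,f)\le6m\iota$ whenever $\cW\supseteq\cO$, $|\cW|\le2m$, each $f(s)$ with $s\in\cW$ is a multiple of $1/K$ in $[0,H_s]$, and $f=r+P^\eta f$ at all other nonterminal nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $(z,n,\eta,\cO)$. By Lemma \ref{lem:target}, the first case of Lemma \ref{lem:dev} applies to (E1) and (E2). Their failure probabilities are at most $e^{-m\iota}$ and $\sum_{j\ge0}(SH)^je^{-(m+j)\iota}\le2e^{-m\iota}$.

In (E3) there are at most $(1+SH(HK+1))^{2m}\le e^{2m\iota}$ choices of $(\cW,f)$. Each fails with probability at most $e^{-3m\iota}$. The total failure probability is therefore at most $SAHK^2\cdot2^m\cdot4e^{-m\iota}\le8SAHK^2e^{-\iota}\le1/(2HK)$.
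\end{proof}

For the rest of the section we work on this event.

\subsection{Bounds on the confidence intervals}

For an episode $k$ and $\eta\in\cG$, define the value of the true stopping problem by
\[
J(z)=r(z)+P^\eta J(z),\qquad J(s)=\begin{cases}\Vo^k(s)&s\in\cO^k,\\ \max\{u(s),J(s,g(s))\}&s\notin\cO^k.\end{cases}
\]

\begin{lemma}\label{lem:sandwich}
Let $z$ have $n\ge1$ visits before episode $k$. Suppose that $\cO^k\subseteq\cC$, and that $\Vo^k\ge v$ at all steps after $z$. Then for every $\eta\in\cG$,
\[
q(z)\le\Qo^k_\eta(z)\le J(z)+\frac{17m\iota}{\eta n}.
\]
\end{lemma}
\begin{proof}
Write $\cO=\cO^k$. Backward induction with Lemma \ref{lem:target} gives $v(s)\le J(s)\le H_s$ at all steps after $z$.

\emph{Lower bound.} Let $F=F_{\cC,v}$. On $\cC$ we have $F(s)-\Phi(s)\le4\iota/n(s)$, because $u\ge v$ and $\Vo^k\ge v$ there. Off $\cC$ we have $F-\Phi\le\sT(F-\Phi)$, and $F=\Phi$ at the terminal state.

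Start the Markov chain with transitions $n(y,s)/n(y)$ at $z$. By induction on the step, it visits $s$ with probability $n(s)/n$. Unroll the inequality along this chain until it first meets $\cC$. The reward factors multiply to at most $e^{\eta H}\le2$, so
\[
\sT(F-\Phi)(z)\le2\sum_{s\in\cC\text{ seen}}\frac{n(s)}n\cdot\frac{4\iota}{n(s)}\le\frac{8m\iota}n .
\]
With (E1), this gives $\sT\Phi(z)+10m\iota/n\ge e^{\eta q(z)}$.

\emph{Few states are unlucky.} Build a set $\cX$ and the extension $F'=F_{\cC\cup\cX,v}$ together, backward in the step. Put a seen uncontested state $s$ in $\cX$ exactly when
\[
\sT F'(s)<e^{\eta v(s)}-4\iota/n(s).
\]
This is well defined because $\sT F'(s)$ depends only on later steps. By construction, $\cE(\cX,\cC\cup\cX,v)\le-4\iota|\cX|$. So (E2) gives $|\cX|\le m$. Every seen nonterminal state outside $\cC\cup\cX$ satisfies
\begin{equation}\label{eq:lucky}
F'(s)=\sT F'(s)\ge e^{\eta v(s)}-4\iota/n(s)\ge e^{\eta u(s)}-4\iota/n(s).
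\end{equation}

\emph{Upper bound.} Define $\Gamma$ on seen states, with value $1$ at the terminal state, by
\[
\Gamma=e^{\eta J}\ \text{ on }\cO,\qquad \Gamma=\max\{e^{\eta J},\sT\Gamma\}\ \text{ on }(\cC\cup\cX)\setminus\cO,\qquad\Gamma=\sT\Gamma\ \text{ elsewhere}.
\]
Since $J\ge v$, backward induction gives $\Gamma\ge F'$. Every seen nonterminal $s\notin\cO$ then satisfies
\[
\Gamma(s)\ge\max\{e^{\eta u(s)}-4\iota/n(s),\ \sT\Gamma(s)\}.
\]
On $\cC\cup\cX$ this uses $J\ge u$, and elsewhere it uses \eqref{eq:lucky}. As $\Gamma=\Phi$ on $\cO$, backward induction gives $\Gamma\ge\Phi$.

Let $\cW$ consist of $\cO$ and the seen states of $\cC\cup\cX$ at which $\Gamma=e^{\eta J}$. Then $|\cW|\le2m$ and $\Gamma=F_{\cW,J}$. On $\cW$, let $f$ be $J$ rounded up to a multiple of $1/K$. At the other nodes, define $f$ by $f=r+P^\eta f$.

Since $J\ge r+P^\eta J$ off $\cO$, backward induction gives $f\le J+1/K$. By monotonicity and (E3),
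\[
\sT\Phi(z)\le\sT\Gamma(z)\le\sT F_{\cW,f}(z)\le e^{\eta f(z)}+6m\iota/n .
\]
Because $f(z)\ge0$, we obtain $e^{\eta\Qo_\eta^k(z)}\le e^{\eta f(z)}(1+16m\iota/n)$. Take logarithms and use $1/K\le m\iota/(\eta n)$.
\end{proof}

\begin{lemma}\label{lem:only}
For every $k$, we have $\cO^k\subseteq\cC$, $\Qo^k\ge q$ and $\Vo^k\ge v$. At every state, $\pi^k(s)$ is the witness or a decoy. At uncontested states it is $g(s)$.
\end{lemma}
\begin{proof}
We use induction on $k$, starting from $\cO^1=\emptyset$, and within an episode backward induction on the step. Lemma \ref{lem:sandwich} gives $\Qo^k\ge q$ at the current step. Hence $\Vo^k(s)\ge\min\{U,\Qo^k\}(s,\pi(s))\ge v(s)$.

Ties favor the higher rank. So an action $a$ ranked below $\pi(s)$ is chosen only if $U(s,a)>v(s)$. By Lemma \ref{lem:target}, such an action is a decoy. Actions ranked above $\pi(s)$ are decoys by definition. Neither kind exists at an uncontested state, so $\cO^{k+1}\subseteq\cC$.
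\end{proof}

\subsection{The regret of one episode}

Let $n^k(z)$ be the number of visits to $z$ before episode $k$. For fixed $\eta\in\cG$, define
\[
b^k(s,a)=\mathbf 1[s\in\cC]\cdot\min\Big\{H,\frac{17m\iota}{\eta\,n^k(s,a)}\Big\},
\]
where the minimum is $H$ for an unvisited pair. Let $\beta^k(s)$ be the expected sum of $b^k$ along a trajectory of $\pi^k$ started at $s$.

\begin{lemma}\label{lem:episode}
For all $k$, $s$ and $\eta\in\cG$, we have $v(s)-V^{\pi^k}(s)\le\eta H^2/2+3\beta^k(s)$.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:target} and \ref{lem:only}, $v(s)\le J(s)\le H_s$ at every state. We first claim that, with $a=\pi^k(s)$,
\begin{equation}\label{eq:step}
J(s)\le J(s,a)+b^k(s,a).
\end{equation}
If $s\notin\cC$, then $a=g(s)$ and $u(s)\le v(s)\le J(s,a)$, so $J(s)=J(s,a)$. If $s\in\cC$ and $b^k(s,a)=H$, the claim is trivial.

Otherwise $(s,a)$ has been visited, and Lemma \ref{lem:sandwich} gives $\Vo^k(s)\le\Qo^k(s,a)\le J(s,a)+b^k(s,a)$. This proves the claim if $s$ is open. If $s$ is not open, then $a=g(s)$ and the second-ranked action is unvisited. Thus $u(s)\le\Vo^k(s)$, and the claim again follows.

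Run $\pi^k$ from $s$, visiting pairs $(s_h,a_h)$, and put $\gamma=2\eta\le1/H$. Let $M_h=\exp(\gamma(\rho_h+J(s_h)))$, where $\rho_h$ is the reward collected before step $h$. Then $M_h\le3$. By \eqref{eq:step}, the conditional expectation of $M_{h+1}$ is at least
\[
M_he^{-\gamma b^k(s_h,a_h)}\ge M_h-3\gamma b^k(s_h,a_h).
\]
Let $G\in[0,H]$ be the return and $\mu=\E G=V^{\pi^k}(s)$. Sum over $h$, and use $e^x\le1+x+x^2$ for $|x|\le1$ together with $\mathrm{Var}(G)\le H^2/4$:
\[
e^{\gamma J(s)}\le\E e^{\gamma G}+3\gamma\beta^k(s)\le e^{\gamma\mu}\big(1+\gamma^2H^2/4+3\gamma\beta^k(s)\big).
\]
Taking logarithms and using $v\le J$ proves the lemma.
\end{proof}

\section{Proofs for arbitrary predictions}

Fix a run of \audit$(B)$. From the definitions and $D_i\ge H^2\iota^2$, every learner satisfies
\begin{equation}\label{eq:w}
p_i\le\frac1{2L},\qquad H\le w_0\le H\sqrt{K\iota/p_i}\le\sqrt{D_iK/p_i}\le w_i .
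\end{equation}
So the leader is drawn with probability at least $1/2$. If $w_i<HK$, then also $p_iK\ge D_iK^2/w_i^2\ge\iota$.

Let $\Opt^k=\sum_{t\le k}\Vs(s_1^t)$. Let $X_i^k$ be the total suboptimality of the policies \emph{proposed} by $i$ in the episodes $t\le k$ in which it is active, whether or not it is drawn. The leader is always active. For a randomized algorithm, the proposal is the mixture from which it would sample.

\begin{lemma}\label{lem:sound}
Let $\star$ be a sound learner. With probability $1-O(1/(HK))$, we have $X_\star^k\le12w_\star$ for all $k$. With the same probability, a fresh copy of $\star$ that becomes the leader adds at most $12w_\star$ to $X_0$ while it leads.
\end{lemma}
\begin{proof}
Suppose the copy is drawn with probability at least $p$ in each episode, and has been drawn $N$ times. The initial states it sees are those of a valid adversary. By soundness and Lemma \ref{lem:mart}(1), its proposals have total suboptimality at most
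\[
\frac2p\big(a_\star N+\sqrt{D_\star N}+H\iota\big).
\]
For the leader, take $p=1/2$ and $N\le K$. For an active learner, take $p=p_\star$; then $N\le2p_\star K+\iota\le3p_\star K$ by Lemma \ref{lem:mart}(2), and $H\iota/p_\star\le H\sqrt{K\iota/p_\star}$. In both cases, \eqref{eq:w} and $a_\star K\le w_\star$ bound the display by $12w_\star$.
\end{proof}

The \emph{cost} of an episode is its expected suboptimality, given the past and the initial state.

\begin{lemma}\label{lem:audit}
Let $\star$ be a sound learner. For any leader, with probability $1-O(L/(HK))$, the following hold for all $k$.
\begin{enumerate}
\item $X_0^k-20w_\star\le E^k\le X_0^k$.
\item The first $k$ episodes cost at most $\frac32X_0^k+21LB$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:mart}(3) and \eqref{eq:w}, we may assume that whenever $i$ is active in episode $k$,
\begin{equation}\label{eq:iw}
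|G_i^k-(\Opt^k-X_i^k)|\le2w_i .
\end{equation}
For the leader we use $p=1/2$; if $K<2\iota$, the inequality is trivial because $w_0\ge HK$. We also assume the first conclusion of Lemma \ref{lem:sound}.

By \eqref{eq:iw}, $\Lambda^k\le\Opt^k$, and hence $E^k\le X_0^k$. If $w_\star\ge HK$, then $E^k\ge-4w_0\ge X_0^k-5w_\star$. Otherwise $\star$ starts active. While it is active, $G_\star^k\ge\Opt^k-14w_\star$, so it is never deactivated. Thus $\Lambda^k\ge\Opt^k-16w_\star$ and $E^k\ge X_0^k-16w_\star-4w_0$. This proves item 1.

If learner $i$ is still active after episode $k$, then $G_i^k+14w_i\ge G_0^k-2w_0$. By \eqref{eq:iw}, $X_i^k\le X_0^k+20w_i$. Its last active episode adds at most $H\le w_i$, and $X_0^k$ is nondecreasing. So $X_i^k\le X_0^k+21w_i$ for all $k$. The cost is at most
\[
X_0^k+\sum_{i\ge1}p_iX_i^k\le\tfrac32X_0^k+21LB.\qedhere
\]
\end{proof}

\section{Proofs for the lower bounds}\label{sec:lower}

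Fix integers $1\le d\le n$, with $n$ larger than an absolute constant. Let $\ell=\lceil\log_2n\rceil$ and $0<\Delta\le H/\ell^4$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the other parameters.

\paragraph{Two distributions}
Let $Z+\ell\sim\mathrm{Binomial}(2\ell,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $Z^2$ given that $Z$ is odd and even, respectively. A finite difference of order $2\ell$ annihilates polynomials of lower degree, so $\E[(-1)^ZZ^j]=0$ for $j<2\ell$. Hence $\nu_0$ and $\nu_1$ have the same moments of order less than $\ell$. Their common mean is $\mu=\ell/2$.

Both laws are supported on the integers in $[0,\ell^2]$, and $\nu_0(0)=0$. Standard estimates give
\[
\alpha:=\nu_1(0)=2\binom{2\ell}{\ell}4^{-\ell}\in[\ell^{-1/2},1/2].
\]
Set $\xi=8\Delta/((H-2)\alpha)$. Then $\xi\le24\Delta\sqrt\ell/H\le\ell^{-3}$.

\paragraph{The MDPs}
The initial state has actions $0,1,\dots,d$. Action $i\ge1$ leads to a uniformly random \emph{leaf} $(i,j)$ with $j\in[n]$. Action $0$ leads to one special leaf. From a leaf, the learner either wins and collects reward $1$ at each of the last $H-2$ steps, or loses. All other rewards are zero.

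Leaf $(i,j)$ has a parameter $X_{ij}$. Its first action wins with probability $1/2+\xi X_{ij}$, and its second with probability $1/2+\xi/2$. The special leaf has one action, which wins with probability $1/2+\xi(\mu+\alpha/4)$. All other states have one action. We pad with unreachable states, and with copies of each state's first action.

Under the \emph{null} prior $\mathbb P_0$, the $X_{ij}$ are independent with law $\nu_0$. The \emph{planted} prior $\mathbb P_i$ uses $\nu_1$ instead for the leaves of action $i$.

The mean of $\max\{X_{ij},1/2\}$ is $\mu$ under $\nu_0$ and $\mu+\alpha/2$ under $\nu_1$. Call a draw \emph{typical} if, for every $i$, the average of this quantity over $j$ is within $\alpha/8$ of its mean. By Hoeffding's inequality, this fails with probability at most $2n\exp(-n/(32\ell^5))=o(1)$.

Write $\Qs(i)$ for the value of initial action $i$. In a typical draw, for $i\ge1$,
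\begin{equation}\label{eq:gaps}
\Qs(i)-\Qs(0)\in[\Delta,3\Delta]\ \text{ if $i$ is planted},\qquad \Qs(i)-\Qs(0)\in[-3\Delta,-\Delta]\ \text{ otherwise}.
\end{equation}

\begin{lemma}\label{lem:dich}
Fix an algorithm, and predictions that do not depend on the $X_{ij}$. Let $R_0$ and $R_1$ be its largest regrets on typical null and typical planted draws. For an absolute constant $c>0$,
\[
R_0\ge\min\Big\{\frac{c\,dnH^2}{\ell^5\Delta},\frac{\Delta K}8\Big\}\qquad\text{or}\qquad R_1\ge\frac{\Delta K}4 .
\]
\end{lemma}
\begin{proof}
Let $t=\lfloor1/(4\xi^2\ell^4)\rfloor$. Then $t\ge\lfloor\ell^2/4\rfloor$ and $t=\Omega(H^2/(\ell^5\Delta^2))$. Let $N=\min\{nt/8,K/2\}$, and let $N_i$ be the number of plays of initial action $i$. We first show that
\begin{equation}\label{eq:tv}
|\mathbb P_0(N_i>N)-\mathbb P_i(N_i>N)|=o(1).
\end{equation}

Draw in advance the sequence of leaves reached by each initial action, and the sequence of outcomes of each leaf action. Encode the first $t$ outcomes of a leaf's first action as $\sigma\in\{\pm1\}^t$. Under $X\sim\nu$, their density with respect to the uniform law is
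\[
\E\prod_{j\le t}(1+2\xi X\sigma_j)=\sum_{I\subseteq[t]}\E\big[(2\xi X)^{|I|}\big]\prod_{j\in I}\sigma_j .
\]
The coefficients with $|I|<\ell$ agree for $\nu_0$ and $\nu_1$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
\[
\sum_{j\ge\ell}\binom tj(2\xi\ell^2)^{2j}\le\sum_{j\ge\ell}\frac1{j!}\le\frac2{\ell!}.
\]
So we can couple $\mathbb P_0$ and $\mathbb P_i$ to agree on the first $t$ outcomes of the first action at all leaves of $i$, except with probability $n\sqrt{2/\ell!}=o(1)$. All other sequences, and the algorithm's randomness, are shared.

Among the first $\lfloor N\rfloor$ leaves drawn for action $i$, some leaf occurs more than $t$ times with probability at most $n\binom{\lfloor N\rfloor}{t}n^{-t}\le n(e/8)^t=o(1)$. Outside these two events, the two runs agree until action $i$ is selected for the $(\lfloor N\rfloor+1)$st time. This proves \eqref{eq:tv}.

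By \eqref{eq:gaps}, $R_0\ge\Delta N\sum_{i\ge1}\mathbb P_0(N_i>N,\text{ typical})$. If $R_0\ge\Delta dN/4$, the first alternative holds. Otherwise some term of the sum is less than $1/4$. For that $i$, \eqref{eq:tv} gives $\mathbb P_i(N_i\le N,\text{ typical})\ge1/2$. On this event, at least $K/2$ episodes begin with an action of gap at least $\Delta$. Hence $R_1\ge\Delta K/4$.
\end{proof}

\paragraph{The predictions}
The second action of each leaf $(i,j)$ receives its exact value. Padding copies receive $-2H$. The initial actions $1,\dots,d$ receive $H$ in \emph{version I} and $\Qs(0)-\Delta$ in \emph{version II}. All other actions receive $H$. Neither version depends on the $X_{ij}$.

\begin{lemma}\label{lem:count}
Consider typical draws.
\begin{enumerate}
\item In version I, $m_0(\tQ)\le d$ for null draws and $m_0(\tQ)\le d+n$ for planted draws. All decoys have gap at least $\Delta$.
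\item In version II, $m_0(\tQ)=0$ for null draws. If $\Delta\ge1/K$, then $m^\star\le d+n$ for planted draws.
\end{enumerate}
\end{lemma}
\begin{proof}
The values of the two actions at a leaf differ by at least $(H-2)\xi/2\ge8\Delta$. Consider a shift $\theta\in[0,8\Delta]$. A leaf with $X_{ij}\ge1$ has its first action as witness, and no decoy. A leaf with $X_{ij}=0$ has its second action as witness, and one decoy. Such leaves occur only behind a planted action. Padding copies are never decoys, so the initial state has at most $d$ decoys whenever it has a witness.

In version I it has a witness with $\theta=0$, and \eqref{eq:gaps} bounds its gaps. In a null draw of version II, action $0$ is top-ranked and optimal, and the other predictions are below its value. For a planted draw, choose $\theta\in\Theta\cap[4\Delta,8\Delta]$, which exists since $1/K\le\Delta\le H/8$. By \eqref{eq:gaps}, the planted action is a witness for $\tQ+\theta$.
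\end{proof}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:trusted}]
Work on the event of Lemma \ref{lem:event} and fix $\eta\in\cG$. By Lemma \ref{lem:only}, at most $2m$ distinct pairs are ever played at contested states. Each is played at most once per episode. The sum of $b^k$ over all visited pairs in all episodes is therefore at most
\[
2m\big(H+17m\iota(1+\log K)/\eta\big)\le35m^2\iota^2/\eta .
\]
One episode always contributes at most $mH\le m/(2\eta)$. Apply Lemma \ref{lem:mart}(1) and a union bound over $\cG$. Outside a further event of probability $Ke^{-\iota}\le1/(2HK)$,
\begin{equation}\label{eq:beta}
\sum_{k\le K}\beta^k(s_1^k)\le71m^2\iota^2/\eta\qquad\text{for all }\eta\in\cG .
\end{equation}
Lemmas \ref{lem:target} and \ref{lem:episode} now give
\[
\sum_{k\le n}(\Vs-V^{\pi^k})(s_1^k)\le4\epsilon Hn+\eta H^2n/2+213m^2\iota^2/\eta .
\]
If $m\iota/\sqrt n>1/2$, the trivial bound $Hn$ suffices. Otherwise choose $\eta\in\cG$ with $\eta H\in[m\iota/\sqrt n,2m\iota/\sqrt n]$. This proves the first claim.

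Now let $\epsilon=0$, so that $v\ge \Vs$. If $\Delta<H/K$, the trivial bound $HK\le H^2/\Delta$ suffices. Otherwise choose $\eta\in\cG$ with $\eta H^2\in[\Delta/2,\Delta]$.

If $\pi^k(s)$ is suboptimal, then it is a decoy, so $(\Vs-V^{\pi^k})(s)\ge\Delta\ge\eta H^2$. Lemma \ref{lem:episode} then gives $(\Vs-V^{\pi^k})(s)\le6\beta^k(s)$. The suboptimality at $s_1^k$ is the expectation of $\Vs-V^{\pi^k}$ at the first state where a suboptimal action is played, counting zero if there is none. Since $b^k\ge0$, it is at most $6\beta^k(s_1^k)$. By \eqref{eq:beta}, the total is at most $426m^2\iota^2/\eta\le852H^2m^2\iota^2/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:untrusted}]
By Theorem \ref{thm:trusted} and the bound of \cite{Jin}, each budget $b$ has a sound learner with $w_\star(b)=\tO(b+\price(b))$. The failure events of Lemmas \ref{lem:sound} and \ref{lem:audit} contribute $O(L)$ to the regret, so we bound the cost outside them.

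Let $X$ be the final value of $X_0$ in the first phase. Before the last episode of that phase, the deficit is at most $R$. By Lemma \ref{lem:audit}, $X\le R+21w_\star(B)$, and the phase costs at most $\frac32X+21LB$.

In the second phase, let $\star$ be the sound learner for budget $R$, and put $\tau_0=0$. While all deficits are at most $\tau_{\star-1}$, Lemma \ref{lem:audit} gives $X_0\le\tau_{\star-1}+20w_\star$. So when the leader's index first reaches or passes $\star$, we have $X_0\le\tau_{\star-1}+21w_\star\le\tau_\star$. Deficits never exceed $X_0$, so that index is exactly $\star$.

By Lemma \ref{lem:sound}, $X_0\le\tau_{\star-1}+33w_\star=\tau_\star$ while $\star$ leads. Thus $\star$ is never replaced, and $X_0\le33Lw_\star(R)$ throughout. By Lemma \ref{lem:audit}, the second phase costs $\tO(R+\price(R))$. Since $\price(R)\le\price(B)$, the first bound follows.

For the second bound, $\Alg$ is drawn with probability at least $1/2$ in each episode of the first phase. Suboptimalities are nonnegative, so $\E X\le2\Reg(\Alg)$. Outside the failure events, the second phase starts only if $X>R$. By Markov's inequality, this has probability at most $2\Reg(\Alg)/R$. The regret is therefore at most
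\[
3\Reg(\Alg)+21LB+\frac{2\Reg(\Alg)}R\cdot\tO(R+\price(R))+O(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GM}]
We have $\price(R)\le H^5SAK/R=R$ and
\[
\price(B)\le\frac{K\min\{H^5SA,H^2(1+m^\star)^2\}}{\sqrt\lambda R}=\frac R{\sqrt\lambda}\min\Big\{1,\frac{(1+m^\star)^2}{H^3SA}\Big\}.
\]
Substitute these into Theorem \ref{thm:untrusted}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For item 1, use version I with $d=n=\lfloor m/2\rfloor$, so that $\ell\le\log_2m$. Lemmas \ref{lem:dich} and \ref{lem:count} give the gap-based statement. The other follows by taking $\Delta=\min\{H/(\log_2m)^4,Hm/\sqrt K\}$.

For item 2, use version II with $d=n=\lfloor m/2\rfloor$. For item 3, use version I with $d=1$ and $n=m$. In both cases take
\[
\Delta=\min\Big\{\frac H{\ell^4},\frac{c\,dnH^2}{2\ell^5B}\Big\}.
\]
It suffices to show that $B'\ge\Delta K/8$. This is trivial if $\Delta<1/K$. Otherwise Lemma \ref{lem:count} gives $R_0\le B$ and $R_1\le B'$. Our choice of $\Delta$ ensures $c\,dnH^2/(\ell^5\Delta)>B$. Lemma \ref{lem:dich} therefore gives $B\ge\Delta K/8$ or $B'\ge\Delta K/4$. Either suffices, since $B'\ge B$.
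\end{proof}

\appendix
\section{Miscellaneous lemmas}

\begin{lemma}\label{lem:jensen}
Let $\eta>0$ and $c\ge0$, and let $Y$ be a bounded random variable with $ce^{\eta Y}\le1$. Then
\[
\E\exp(-ce^{\eta Y})\le\exp(-ce^{\eta\E Y}),\qquad \E\exp(ce^{\eta Y})\le\exp\Big(c\sqrt{\E e^{2\eta Y}}\Big).
\]
\end{lemma}
\begin{proof}
The function $\chi(y)=\exp(-ce^{\eta y})$ has $\chi''=\eta^2ce^{\eta y}(ce^{\eta y}-1)\chi$, so it is concave where $ce^{\eta y}\le1$. The function $\psi(x)=\exp(c\sqrt x)$ has $\psi''=\frac c4x^{-3/2}(c\sqrt x-1)\psi$, so it is concave where $c\sqrt x\le1$. Apply Jensen's inequality to $\chi(Y)$ and $\psi(e^{2\eta Y})$.
\end{proof}

The following martingale bounds are standard.

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_K$ be adapted, with conditional means $\mu_k$. Each statement below holds for all $n\le K$ simultaneously. The failure probability is at most $e^{-\iota}$ for each of the first two, and $2e^{-\iota}$ for the third.
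\begin{enumerate}
\item If $Y_k\in[0,c]$, then $\sum_{k\le n}\mu_k\le2\sum_{k\le n}Y_k+2c\iota$.
\item If $Y_k\in[0,1]$, then $\sum_{k\le n}Y_k\le2\sum_{k\le n}\mu_k+\iota$.
\item If $Y_k\in[0,H/p]$ has conditional second moment at most $H^2/p$, and $pK\ge\iota$, then $|\sum_{k\le n}(Y_k-\mu_k)|\le2H\sqrt{K\iota/p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. On $[-1,1]$ we have $e^x\le1+x+x^2$. Put $\gamma=\sqrt{p\iota/K}/H\le p/H$. In the three cases, the exponentials of
\[
\sum_{k\le n}\frac{\mu_k/2-Y_k}c,\qquad\sum_{k\le n}(Y_k-2\mu_k),\qquad\pm\gamma\sum_{k\le n}(Y_k-\mu_k)-\frac{n\gamma^2H^2}p
\]
are therefore supermartingales. Apply Ville's maximal inequality.
\end{proof}

\end{document}
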